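\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{Var}

\title{Instance-Optimal Density Estimation with an Inexact Score}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much an inexact score function is worth for density estimation. We are given $n$ samples from a density $p$ and an arbitrary vector field whose $L^2(p)$ distance from $\nabla\log p$ is an unknown number $\eps$. We show that a single estimator has squared Hellinger risk at most a universal constant times an explicit functional $r_n(p,\eps)$, for every positive, locally Lipschitz density in every dimension. A local minimax lower bound matches this at every $p$, up to a universal constant and an additive term of order $1/n$. For any mixture of $k$ distributions with Poincar\'e constant $C_P$, the risk is $\mathcal{O}(k/n+C_P\eps^2)$, with no logarithm and no dependence on the dimension. For $\beta$-smooth densities on a cube, the score improves on the classical minimax rate exactly when $\eps=o(n^{-(\beta-1)/(2\beta+d)})$. The results are information-theoretic: we do not give an efficient algorithm.
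\end{abstract}

\section{Introduction}

Nonparametric density estimation recovers a density $p$ on $\R^d$ from $n$ independent samples. When $p$ has $\beta$ derivatives, kernel density estimation (KDE) balances bias against variance at a mean integrated squared error (MISE) of order $n^{-2\beta/(2\beta+d)}$, and samples alone cannot do better \citep{stone,tsybakov}.

Score matching \citep{hyvarinen} and its neural versions \citep{song} supply a second source of information, a model of the score $\nabla\log p$. \citet{sdkde} asked whether this information improves the bias--variance trade-off. Their score-debiased estimator SD-KDE, a relative of data sharpening \citep{choihall}, moves each sample along the score before smoothing and has MISE $\mathcal{O}(n^{-8/(d+8)})$. That rate requires the exact score, which they identify as a key limitation. Since an exact score already determines a positive density by integration, the statistical question is what can be done with an inexact one.

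Score matching controls the error in $L^2(p)$, and this is a weak guarantee. A field with small error need not be a gradient, and it can be arbitrary away from the bulk of $p$. It can miss the weights of separated modes \citep{wenliang}. Langevin dynamics driven by it can fail even for a Gaussian target \citep{cao}, and one field can be extremely accurate for a whole family of densities that takes exponentially many samples to learn \citep[Theorem~8]{baliga}. The closest positive result we know is due to \citet{klv}, who start Langevin dynamics at the samples. For mixtures of $k$ smooth distributions with Poincar\'e constant $C_P$ and a score error $\eps$, their squared total variation error is of order $k/n+d\,C_P\,\eps^2$, up to logarithms.

In this work, we identify the best achievable error for every density and every level of score error. The upper bound rests on a comparison of two draws from a posterior distribution. Given both draws, the conditional law of a single sample point turns out to be close to each of them, so they are close to each other. No covering number enters, which is why we need no assumption on the score model.

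Our contributions are as follows.
\begin{enumerate}
\item We show that one estimator, which is told nothing about $p$ or $\eps$, has squared Hellinger risk $\mathcal{O}(r_n(p,\eps))$ with a universal constant (Theorem~\ref{thm:upper}).
\item We prove a matching lower bound in a neighborhood of every density (Theorem~\ref{thm:lower}).
\item We deduce the sharp, dimension-free rate $k/n+C_P\eps^2$ for mixtures (Corollary~\ref{cor:spectral}), and the minimax MISE for smooth densities at every score accuracy $\eps\ge n^{-1/2}$ (Corollary~\ref{cor:holder}).
\end{enumerate}

\section{Method and Theoretical Results}\label{sec:results}

\paragraph{Setting.}
Let $\Omega\subseteq\R^d$ be open and convex, for example $\R^d$ or a cube. Let $\D$ be the set of positive, locally Lipschitz probability densities on $\Omega$. These conditions are qualitative, and no bound below depends on a Lipschitz constant or a lower bound for the density. For $p,q\in\D$ put
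\[
H^2(p,q)=\int(\sqrt p-\sqrt q)^2,\qquad I(q\|p)=\int|\nabla\log q-\nabla\log p|^2\,q .
\]
Fix any measurable vector field $s:\Omega\to\R^d$, the score model. If it was trained, we assume that separate data were used and we condition on them. Its error at $p$ is
\[
\eps_s(p)^2=\int|\nabla\log p-s|^2\,p .
\]
We observe $X=(X_1,\dots,X_n)\sim p^{\otimes n}$. Estimators may be randomized and may use the whole function $s$.

For a locally Lipschitz map $F:\Omega\to\R^\ell$, write $\Sigma_p(F)=\int FF^\top p$ and $\En_p(F)=\int|\nabla F|^2p$, where $|\nabla F|$ is the Frobenius norm. The rate functional is
\begin{equation}\label{eq:r}
r_n(p,\eps)=\sup\Big\{\int|F|^2p\;:\;\ell\ge1,\quad |F|\le1,\quad \Sigma_p(F)\preceq\tfrac1n\mathrm{Id},\quad \En_p(F)\le\eps^2\Big\}.
\end{equation}
We call such $F$ \emph{feasible}. The coordinates of $F$ are directions in which $p$ can be perturbed multiplicatively. The three constraints say that the perturbation is bounded, that $n$ samples cannot resolve any one direction, and that the score changes by about $\eps$ at most. A constant map gives $r_n\ge1/n$, and clearly $r_n\le1$.

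Algorithm~\ref{alg} aggregates base rules $\Phi_{m,\delta}$ that depend only on $s$, $m$ and $\delta$. The rule $\Phi_{m,\delta}$ uses $2m$ samples and has squared error $\mathcal{O}(\delta)$ with probability at least $1/8$ whenever $r_m(p,\eps_s(p))\le\delta$. Proving that these rules exist is the main step (Proposition~\ref{prop:weak}).

\begin{algorithm}[h]
\caption{Density estimation with an inexact score}\label{alg}
\begin{algorithmic}[1]
\Require Samples $X_1,\dots,X_n$ with $n\ge4$, score model $s$
\State Set $N=\lfloor n/2\rfloor$
\For{$j=1,\dots,\lfloor N/2\rfloor$}
\State From the first $N$ samples, form $j$ disjoint blocks of size $2m_j$, where $m_j=\lfloor N/(2j)\rfloor$
\State For each block and each $i=1,\dots,m_j$, record the output of $\Phi_{m_j,\,i/m_j}$ with penalty $i+2j$
\EndFor
\State Select one recorded density by the tests of Lemma~\ref{lem:select}, using the next $N$ samples
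\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper bound at every density]\label{thm:upper}
There is a universal constant $C$ with the following property. For every $d$, $\Omega$, $n$ and $s$, there is an estimator $\hat p$ with values in $\D$ such that, for every $p\in\D$ with $\eps_s(p)<\infty$ and every $z\ge1$,
\[
\E\,H^2(\hat p,p)\le C\,r_n\big(p,\eps_s(p)\big),\qquad
\PP\Big(H^2(\hat p,p)>Cz\,r_n\big(p,\eps_s(p)\big)\Big)\le e^{-z}.
\]
\end{theorem}

\begin{theorem}[Instance optimality]\label{thm:lower}
For $p\in\D$ and $\eps\ge0$, let
$\mathcal{N}(p,\eps)=\{q\in\D:\ \tfrac12\le q/p\le\tfrac32,\ I(q\|p)\le\eps^2\}$.
Every estimator $\tilde p$, even one that is given $p$, $\eps$ and $s$, satisfies
\[
\sup_{q\in\mathcal{N}(p,\eps)}\E_q\,H^2(\tilde p,q)\ \ge\ \frac1{576}\Big(r_n(p,\eps)-\frac{18}{n}\Big).
\]
If $\eps_s(p)\le\eps$, then $\eps_s(q)\le3\eps$ throughout $\mathcal{N}(p,\eps)$, and the estimator of Theorem~\ref{thm:upper} satisfies
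\[
\sup_{q\in\mathcal{N}(p,\eps)}\E_q\,H^2(\hat p,q)\ \le\ 27C\,r_n(p,\eps).
\]
\end{theorem}

The proofs are in Sections~\ref{sec:upper} and~\ref{sec:lower}. To evaluate the rate, let $0=\lambda_0(p)\le\lambda_1(p)\le\cdots$ be the min--max values of the Langevin generator of $p$:
\[
\lambda_k(p)=\inf_{\dim V=k+1}\ \sup_{f\in V\setminus\{0\}}\frac{\int|\nabla f|^2p}{\int f^2p},
\]
where $V$ ranges over spaces of bounded, locally Lipschitz functions. A density $\nu$ has Poincar\'e constant at most $C_P$ if $\var_\nu f\le C_P\int|\nabla f|^2\nu$ for all such functions.

\begin{corollary}\label{cor:spectral}
Let $\eps=\eps_s(p)$. For every $k\ge1$ with $\lambda_k(p)>0$, the estimator of Theorem~\ref{thm:upper} satisfies
\[
\E\,H^2(\hat p,p)\le C\Big(\frac kn+\frac{\eps^2}{\lambda_k(p)}\Big).
\]
If $p=\sum_j\alpha_j\nu_j$ is a finite or countable mixture of densities with Poincar\'e constants at most $C_P$, then
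\[
\E\,H^2(\hat p,p)\le C\Big(\sum_j\min\{\alpha_j,1/n\}+C_P\,\eps^2\Big).
\]
\end{corollary}

The short proof is in Appendix~\ref{app:cor}.

\paragraph{Discussion.}
Corollary~\ref{cor:spectral} is the bias--variance trade-off in the presence of a score. The samples pay $1/n$ for each slow mode of $p$, and the score handles all remaining modes at a total cost $\eps^2/\lambda_k$. The constraint $|F|\le1$ in \eqref{eq:r} refines this count by discounting modes that live on sets of very small probability, and Theorem~\ref{thm:lower} shows that no further refinement is possible. In particular, the score model affects the local difficulty only through the single number $\eps$. Spurious modes and non-gradient components cost nothing beyond their contribution to $\eps$.

\section{Examples}

\subsection{Mixtures in any dimension}

For a mixture of $k$ components with Poincar\'e constant at most $C_P$, the risk is $\mathcal{O}(k/n+C_P\eps^2)$, whatever the dimension, weights and separation. This covers the Gaussian and Laplace mixtures in the experiments of \citet{sdkde}, without any knowledge of their form. If a bound $p\le M$ is known, then
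\begin{equation}\label{eq:mise}
\int\big(\min\{\hat p,M\}-p\big)^2\le4M\,H^2(\hat p,p),
\end{equation}
so the MISE is $\mathcal{O}(1/n)$ as soon as $\eps=\mathcal{O}(n^{-1/2})$.

Both terms of the rate are needed, already for mixtures of standard Gaussians.
\begin{itemize}
\item Let $p=N(0,\mathrm{Id})$, $\eps\le1$ and $d\ge n\eps^2$. The map $F(x)=\eps d^{-1/2}(\sin x_i)_{i\le d}$ is feasible, so $r_n(p,\eps)\ge0.4\,\eps^2$.
\item Let $p$ be an equal mixture of $k\le n$ such Gaussians with centers $\mu_j$ at least $2R$ apart, and let $\eps>0$. The functions $f_j(x)=\sqrt{k/(2n)}\,(1-|x-\mu_j|/R)_+$ have disjoint supports and total energy at most $R^{-2}$. Also $\int f_j^2p\to1/(2n)$ as $R\to\infty$. Hence $r_n(p,\eps)\ge k/(3n)$ for large $R$.
\end{itemize}

\subsection{Smooth densities}

Let $\Omega=(0,1)^d$, $\beta>1$ and $L>0$. Let $\mathcal{H}$ be the set of densities with $\frac12\le p\le\frac32$ and H\"older norm $\|p-1\|_{C^\beta}\le L$.

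\begin{corollary}\label{cor:holder}
For all $\eps\ge n^{-1/2}$, with constants depending only on $d,\beta,L$,
\[
\sup_s\ \inf_{\tilde p}\ \sup_{p\in\mathcal{H}:\ \eps_s(p)\le\eps}\ \E\int(\tilde p-p)^2
\ \asymp\ \min\Big\{n^{-\frac{2\beta}{2\beta+d}},\ \big(\eps^d/n\big)^{\frac2{d+2}}\Big\}.
\]
\end{corollary}

The proof is in Appendix~\ref{app:cor}. The two terms cross at $\eps=n^{-(\beta-1)/(2\beta+d)}$, the classical rate for estimating a first derivative \citep{stone}. So an $L^2$ guarantee on the score helps exactly when it is better than what the $n$ samples could provide by themselves. The SD-KDE rate $n^{-8/(d+8)}$ is the case $\beta=4$. Any score with $\eps=o(n^{-3/(d+8)})$ permits a strictly faster rate.

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

We first treat a known score accuracy (Section~\ref{sec:known}), then find a suitable accuracy level from the data (Section~\ref{sec:unknown}), and finally aggregate (Section~\ref{sec:finish}).

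\subsection{Preliminaries}

The functional $r_n(p,\eps)$ is nondecreasing in $\eps$. Rescaling $F$ gives
\begin{equation}\label{eq:scale}
r_n(p,c\eps)\le c^2\,r_n(p,\eps)\quad(c\ge1),\qquad r_m(p,\eps)\le\frac nm\,r_n(p,\eps)\quad(m\le n).
\end{equation}
For a positive semidefinite matrix $\Sigma$ with eigenvalues $\mu_j$, let
\[
T(\Sigma)=\sum_j\min\{\mu_j,1/n\}=\min_{\Pi}\Big\{\frac{\operatorname{rank}\Pi}{n}+\tr\big((\mathrm{Id}-\Pi)\Sigma\big)\Big\},
\]
where $\Pi$ ranges over orthogonal projections. Thus $T$ is concave, $T(c\Sigma)\le cT(\Sigma)$ for $c\ge1$, and $T(\Sigma+\Sigma')\le T(\Sigma)+\tr\Sigma'$ for $\Sigma'\succeq0$.

\begin{lemma}\label{lem:T}
Let $p,q\in\D$ and $e>0$, and let $F$ be locally Lipschitz with $|F|\le1$. Then
\begin{align}
T(\Sigma_p(F))&\le r_n(p,e)\big(1+\En_p(F)/e^2\big),\label{eq:T1}\\
T(\Sigma_q(F))&\le\tfrac43H^2(q,p)+r_n(p,e)\Big(4+\frac{2\En_q(F)+\frac12I(q\|p)}{e^2}\Big).\label{eq:T2}
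\end{align}
\end{lemma}

\begin{proof}
Rotate $F$ so that $\Sigma_p(F)$ is diagonal. Scale down each coordinate whose second moment exceeds $1/n$ until that moment equals $1/n$. The resulting map has total second moment $T(\Sigma_p(F))$, and it becomes feasible for $r_n(p,e)$ after division by $(1+\En_p(F)/e^2)^{1/2}$. This proves \eqref{eq:T1}.

For \eqref{eq:T2}, put $\chi=\min\{\sqrt{q/p},2\}$ and $G=\chi F/2$. Then $|G|\le1$ and
\[
\En_p(G)\le\tfrac12\int\big(\chi^2|\nabla F|^2+|\nabla\chi|^2\big)p\le\tfrac12\En_q(F)+\tfrac18I(q\|p).
\]
We have $q=\chi^2p+(q-4p)_+$, and $u^2-4\le\frac43(u-1)^2$ for all real $u$. Therefore $\Sigma_q(F)=4\Sigma_p(G)+\Sigma'$ with $\Sigma'\succeq0$ and $\tr\Sigma'\le\frac43H^2(q,p)$. Now apply \eqref{eq:T1} to $G$.
\end{proof}

We also use two standard tools, both proved in Appendix~\ref{app:tools}. The first is a form of the minimax theorem of decision theory \citep{lecam}. Let $\mathcal{B}$ be the closed unit ball of $L^2(\Omega)$.

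\begin{lemma}\label{lem:minimax}
Let $\mathcal{P}\subseteq\D$, and let $\Lambda:[0,4]\to[0,\infty)$ be nondecreasing and lower semicontinuous. Suppose that for every finitely supported prior on $\mathcal{P}$, some $\mathcal{B}$-valued estimator $\hat\psi$ has Bayes risk $\E\,\Lambda(\|\hat\psi-\sqrt p\|_2^2)\le\rho$. Then some $\mathcal{B}$-valued estimator has risk at most $\rho$ at every $p\in\mathcal{P}$.
\end{lemma}

The second is selection by robust tests \citep{birge}.

\begin{lemma}\label{lem:select}
Given finitely many $q_i\in\D$ and penalties with $\sum_ie^{-\Delta_i}\le1$, there is a rule $\hat\imath$ based on $N$ samples such that, for every sampling density $p$, every $i$ and every $z>0$, with probability at least $1-e^{-z}$,
\[
H^2(q_{\hat\imath},p)\le88\,H^2(q_i,p)+256\,(\Delta_i+z)/N .
\]
\end{lemma}

\subsection{The conditional law of one sample point}

Take finitely many $p_a\in\D$ with prior weights $\pi_a>0$. Define the marginal density of the data, the posterior weights and the score errors by
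\[
f_\pi=\sum_c\pi_cp_c^{\otimes n},\qquad w_a=\frac{\pi_ap_a^{\otimes n}}{f_\pi},\qquad \xi_a=\nabla\log p_a-s .
\]
A posterior draw may carry an unbounded amount of information about the sample. The next lemma shows that conditioning on it nevertheless moves the law of one sample point very little.

\begin{lemma}\label{lem:key}
Let $p\in\D$ and $X\sim p^{\otimes n}$, and draw $J$ with $\PP(J=a\mid X)=w_a(X)$. Let $q_a$ be the density of $X_1$ given $J=a$. Then $q_a\in\D$, and for every $e>0$,
\begin{align}
\E\,I(q_J\|p)&\le\E|\xi_J(X_1)|^2,\label{eq:fisher}\\
\E\,H^2(q_J,p)&\le r_n(p,e)\big(32+4\,\E\,I(q_J\|p)/e^2\big).\label{eq:key}
\end{align}
\end{lemma}

\begin{proof}
\emph{Step 1: Fisher information.} With $\rho_a=\PP(J=a)>0$, we have
\[
q_a(x)=\rho_a^{-1}\,p(x)\,\E\,w_a(x,X_2,\dots,X_n).
\]
The finitely many functions $\log p_c$ are locally Lipschitz. Hence $\log w_a$, and also $w_a\le1$, are locally Lipschitz in the first variable, uniformly in the others. So $q_a\in\D$, and we may differentiate under the expectation for almost every $x$:
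\[
\nabla\log(q_a/p)(x)=\E\big[\nabla_1\log w_a(X)\bigm|J=a,\ X_1=x\big].
\]
Here $\nabla_1\log w_a(X)=\xi_a(X_1)-\sum_cw_c(X)\xi_c(X_1)$, because $s$ cancels. Jensen's inequality gives
\[
\E\,I(q_J\|p)\le\E\big|\xi_J(X_1)-\E[\xi_J(X_1)\mid X]\big|^2\le\E|\xi_J(X_1)|^2 .
\]

\emph{Step 2: principal components.} In the rest of the proof, norms are in $L^2(p)$. Let $h_a=\sqrt{q_a/p}-1$, so that $\|h_a\|^2=H^2(q_a,p)$, and let $F=(\sqrt{\rho_a/2}\,h_a)_a$. Since $\sum_a\rho_aq_a=p$,
\[
|F|^2\le\tfrac12\sum_a\rho_a(q_a/p+1)=1,\qquad \En_p(F)=\tfrac18\,\E\,I(q_J\|p).
\]
The operator $\sum_a\rho_a\,h_a\otimes h_a$ on $L^2(p)$ has the same nonzero eigenvalues as the Gram matrix $2\Sigma_p(F)$. Let $V$ be the span of its eigenfunctions with eigenvalue above $1/n$. Let $k=\dim V$, and let $g_a$ be the orthogonal projection of $h_a$ on $V$. Then
\begin{equation}\label{eq:pca}
k/n+\E\|h_J-g_J\|^2=T(2\Sigma_p(F))\le2\,T(\Sigma_p(F)).
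\end{equation}
The space $V$ is not random.

\emph{Step 3: a bounded test function.} Let $\phi(g)=\max\{-1,\min\{g,1\}\}$. For real numbers $h\ge-1$ and $g$,
\begin{equation}\label{eq:pointwise}
h(2+h)\phi(g)\ge\tfrac12h^2-2(h-g)^2 .
\end{equation}
There are three cases.
\begin{enumerate}
\item If $hg<0$, the left side is at least $-2|hg|-h^2\ge-(h-g)^2$, and $h^2\le(h-g)^2$.
\item If $hg\ge0$ and $|g|<|h|/2$, the left side is nonnegative and the right side is not positive.
\item If $hg\ge0$ and $|g|\ge|h|/2$, the left side is at least $|h|(2+h)\min\{|h|/2,1\}\ge h^2/2$.
\end{enumerate}
Let $P_n$ be the empirical measure and $P$ the law with density $p$. We have $q_a-p=h_a(2+h_a)p$. Each $w_a$ is symmetric, so every $X_i$ has conditional density $q_a$ given $J=a$. Integrating \eqref{eq:pointwise} therefore gives
\begin{equation}\label{eq:test}
\tfrac12\E\|h_J\|^2-2\,\E\|h_J-g_J\|^2\le\E\int\phi(g_J)(q_J-p)=\E\,(P_n-P)\phi(g_J).
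\end{equation}

\emph{Step 4: the empirical process.} Let $\sigma_i$ be independent random signs, and let $u=(u_1,\dots,u_k)$ be an orthonormal basis of $V$. By symmetrization and then contraction,
\begin{align*}
\E\sup_{g\in V}\Big[(P_n-P)\phi(g)-\tfrac14\|g\|^2\Big]
&\le2\,\E\sup_{g\in V}\Big[\frac1n\sum_i\sigma_i\phi(g(X_i))-\tfrac18\|g\|^2\Big]\\
&\le2\,\E\sup_{g\in V}\Big[\frac1n\sum_i\sigma_ig(X_i)-\tfrac18\|g\|^2\Big]
=4\,\E\Big|\frac1n\sum_i\sigma_iu(X_i)\Big|^2=\frac{4k}n .
\end{align*}
The contraction step is valid with the quadratic offset. Indeed, one can remove $\phi$ one sign at a time, because for any functional $\Gamma$ and any point $x$,
\[
\sup_{g,g'}\big[\Gamma(g)+\Gamma(g')+\phi(g(x))-\phi(g'(x))\big]\le\sup_{g,g'}\big[\Gamma(g)+\Gamma(g')+g(x)-g'(x)\big].
\]
Since $\|g_J\|\le\|h_J\|$, the right side of \eqref{eq:test} is at most $\frac14\E\|h_J\|^2+4k/n$. With \eqref{eq:pca} we obtain
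\[
\E\|h_J\|^2\le16\big(k/n+\E\|h_J-g_J\|^2\big)\le32\,T(\Sigma_p(F)),
\]
and \eqref{eq:T1} yields \eqref{eq:key}.
\end{proof}

\subsection{Known score accuracy}\label{sec:known}

Draw $A\sim\pi$, then $X\sim p_A^{\otimes n}$, and then $B$ from the posterior $w(X)$. We write $\PP$ for this joint law. Its density
\begin{equation}\label{eq:replica}
f_\pi(x)\,w_a(x)\,w_b(x)
\end{equation}
is symmetric in $a$ and $b$. For $e,\delta>0$, let
\[
\mathcal{Q}(e,\delta)=\{p\in\D:\ \eps_s(p)\le e,\ r_n(p,e)\le\delta\}.
\]

\begin{proposition}\label{prop:known}
There is a $\mathcal{B}$-valued estimator with $\E\|\hat\psi-\sqrt p\|_2^2\le144\,\delta$ for all $p\in\mathcal{Q}(e,\delta)$.
\end{proposition}

\begin{proof}
Take a finitely supported prior on $\mathcal{Q}(e,\delta)$, and let $q_{ab}$ be the density of $X_1$ given $A=a$ and $B=b$. By the symmetry of \eqref{eq:replica}, $\E|\xi_B(X_1)|^2=\E|\xi_A(X_1)|^2\le e^2$. Apply Lemma~\ref{lem:key} conditionally on $A$, with $p=p_A$ and $J=B$, and average over $A$. This gives
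\[
\E\,H^2(q_{AB},p_A)\le36\,\delta .
\]
The same symmetry gives $q_{ab}=q_{ba}$ and shows that $(A,B)$ is exchangeable. Hence also $\E\,H^2(q_{AB},p_B)\le36\,\delta$. By the triangle inequality, $\E\,H^2(p_A,p_B)\le144\,\delta$. So the estimator $\sqrt{p_B}$ has Bayes risk at most $144\,\delta$, and Lemma~\ref{lem:minimax} applies.
\end{proof}

\subsection{Unknown score accuracy}\label{sec:unknown}

The accuracy $e$ can lie on any of infinitely many scales, and a union bound over them would spoil the universal constant. We show instead that a posterior draw reveals a usable scale with constant probability. Let
\[
\mathcal{P}_n(\delta)=\{p\in\D:\ \eps_s(p)<\infty,\ r_n(p,\eps_s(p))\le\delta\},\qquad \delta\ge1/n .
\]
Fix a finitely supported prior on $\mathcal{P}_n(\delta)$. For each $a$, choose $e_a>0$ such that
\begin{equation}\label{eq:dyadic}
e_a^2\in2^{\mathbb{Z}},\qquad \eps_s(p_a)\le e_a,\qquad r_n(p_a,e_a)\le2\delta .
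\end{equation}
If $\eps_s(p_a)>0$, round its square up to a power of two and use \eqref{eq:scale}. If $\eps_s(p_a)=0$, use the fact that $r_n(p_a,e)\le2/n$ for small $e$, which is checked in Appendix~\ref{app:cor}.

\begin{proposition}\label{prop:scale}
With $K=2^{19}$, we have $\PP\big(p_A\in\mathcal{Q}(e_B,K\delta)\big)\ge1/4$.
\end{proposition}

\begin{proof}
By symmetry, $\PP(e_A\le e_B)\ge1/2$. Call $(a,b)$ \emph{bad} if $e_a\le e_b$ and $r_n(p_a,e_b)>K\delta$. It suffices to show that $(A,B)$ is bad with probability at most $1/4$.

For each $a$ that is the first entry of a bad pair, let $t_a$ be the least $e_b$ with $(a,b)$ bad. Choose $F_a$ feasible for $r_n(p_a,t_a)$ and scaled so that $\int|F_a|^2p_a=v$, where $v=K\delta$. Put
\[
\hat\Sigma_a=\frac1n\sum_iF_a(X_i)F_a(X_i)^\top,\qquad Z_a=T(\hat\Sigma_a).
\]
On a bad pair, $Z_A$ should be large because the sample comes from $p_A$, and small because it can also be regarded as coming from $p_B$. We prove both statements.

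\emph{Step 1: $Z_A$ is usually large.} Condition on $A=a$. Then $\tr\hat\Sigma_a$ has mean $v$ and variance at most $v/n$. Also
\[
\E\tr\hat\Sigma_a^2\le\frac1n\int|F_a|^4p_a+\tr\big(\Sigma_{p_a}(F_a)^2\big)\le\frac{2v}n .
\]
So $\tr\hat\Sigma_a\ge v/2$ and $n\tr\hat\Sigma_a^2\le32v$, except with probability $4/(nv)+1/16\le1/8$. For $\mu\ge0$ and $\theta=1/128$, we have $\min\{\mu,1/n\}\ge\theta\mu-\theta^2n\mu^2$. Summing over the eigenvalues of $\hat\Sigma_a$ gives $Z_a\ge v/512=1024\,\delta$ on that event. Thus
\begin{equation}\label{eq:large}
\PP\big((A,B)\text{ bad},\ Z_A<1024\,\delta\big)\le1/8 .
\end{equation}

\emph{Step 2: a change of measure.} Let $W(e,x)=\sum_{c:\,e_c\le e}w_c(x)$. Let $\QQ$ be the law of $(A,B,X)$ with density
\[
f_\pi(x)\,w_b(x)\,\frac{w_a(x)\one\{e_a\le e_b\}}{W(e_b,x)} .
\]
Under $\QQ$, we have $B\sim\pi$ and $X\sim p_B^{\otimes n}$, and $A$ is a posterior draw for the prior restricted to $\{c:e_c\le e_B\}$. Since $W\le1$, we have $\PP\le\QQ$ on the event $\{e_A\le e_B\}$.

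For each value $e$, the weights $w_b$ with $e_b=e$ sum to at most $W(e,\cdot)$. The values $e^2$ are powers of two. Summing a geometric series, we get for every function $G\ge0$ and every $t>0$
\[
\E_\QQ\Big[\frac{G(X_1)}{e_B^2}\,\one\{A=a,\ e_B\ge t\}\Big]\le\frac2{t^2}\int f_\pi(x)w_a(x)G(x_1)\,dx=\frac{2\pi_a}{t^2}\int Gp_a .
\]
Use this with $(G,t)=(|\xi_a|^2,e_a)$ and with $(G,t)=(|\nabla F_a|^2,t_a)$, and sum over $a$. Writing $q_{ab}$ now for the $\QQ$-density of $X_1$ given $A=a$ and $B=b$, we obtain
\begin{equation}\label{eq:energies}
\E_\QQ\frac{|\xi_A(X_1)|^2}{e_B^2}\le2,\qquad
\E_\QQ\Big[\frac{\En_{q_{AB}}(F_A)}{e_B^2}\,\one_{\rm bad}\Big]\le2 .
\end{equation}

\emph{Step 3: $Z_A$ is usually small on bad pairs.} Apply Lemma~\ref{lem:key} under $\QQ$ conditionally on $B$, with the restricted prior, $p=p_B$, $J=A$ and $e=e_B$. By \eqref{eq:dyadic} and \eqref{eq:energies},
\[
\E_\QQ\frac{I(q_{AB}\|p_B)}{e_B^2}\le2,\qquad \E_\QQ\,H^2(q_{AB},p_B)\le2\delta\,(32+8)=80\,\delta .
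\]
Given $(A,B)$, the sample is exchangeable. So the concavity of $T$ gives $\E_\QQ[Z_A\mid A,B]\le T(\Sigma_{q_{AB}}(F_A))$ on bad pairs. Now \eqref{eq:T2}, with $p=p_B$ and $e=e_B$, yields
\[
\E_\PP[Z_A\one_{\rm bad}]\le\E_\QQ[Z_A\one_{\rm bad}]\le\tfrac43\cdot80\,\delta+2\delta\,(4+4+1)\le125\,\delta .
\]
By Markov's inequality, $\PP((A,B)\text{ bad},\ Z_A\ge1024\,\delta)\le1/8$. Adding \eqref{eq:large} completes the proof.
\end{proof}

\begin{proposition}\label{prop:weak}
There is a universal constant $C_1$ with the following property. For every $m\ge1$ and $\delta\ge1/m$, some $\D$-valued estimator $\Phi_{m,\delta}$ based on $2m$ samples satisfies
\[
\PP\big(H^2(\Phi_{m,\delta},p)\le C_1\delta\big)\ge1/8\qquad\text{for all }p\in\mathcal{P}_m(\delta).
\]
\end{proposition}

\begin{proof}
We use the preceding results with $m$ in place of $n$. Given a finitely supported prior on $\mathcal{P}_m(\delta)$, draw $B$ from the posterior of the first $m$ samples. Apply the estimator of Proposition~\ref{prop:known} for the class $\mathcal{Q}(e_B,K\delta)$ to the other $m$ samples, which are independent of $B$ given $A$. By Proposition~\ref{prop:scale} and Markov's inequality, $\|\hat\psi-\sqrt{p_A}\|_2^2\le288K\delta$ with probability at least $\frac14\cdot\frac12$. Lemma~\ref{lem:minimax} with $\Lambda(u)=\one\{u>288K\delta\}$ gives one estimator $\hat\psi$ with this guarantee at every $p\in\mathcal{P}_m(\delta)$.

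Fix a sequence that is Hellinger-dense in $\D$. Let $\Phi_{m,\delta}$ be its first element $q$ with $\|\sqrt q-\hat\psi\|_2\le\inf_{q'\in\D}\|\sqrt{q'}-\hat\psi\|_2+\sqrt\delta$. Then $H(\Phi_{m,\delta},p)\le2\|\hat\psi-\sqrt p\|_2+\sqrt\delta$.
\end{proof}

\subsection{Aggregation}\label{sec:finish}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $\eps=\eps_s(p)$ and $r=r_n(p,\eps)\ge1/n$. Since $H^2\le2$, any estimator works for $n<4$. For $n\ge4$ use Algorithm~\ref{alg}. Its penalties are admissible in Lemma~\ref{lem:select}, because $\sum_{i,j\ge1}j\,e^{-i-2j}\le1$.

Fix an integer $1\le j\le N/2$. We have $N\ge n/3$ and $m_j\ge n/(12j)$. Take $i=\lceil m_j\,r_{m_j}(p,\eps)\rceil$, which lies in $\{1,\dots,m_j\}$. Then $p\in\mathcal{P}_{m_j}(i/m_j)$. By \eqref{eq:scale}, $i\le2nr$, and so
\[
i/m_j\le24jr,\qquad (i+2j)/N\le12jr .
\]
The $j$ blocks are independent, and we randomize independently on each. With probability at least $1-(7/8)^j$, one of the corresponding $j$ candidates has squared Hellinger error at most $24C_1jr$. Apply Lemma~\ref{lem:select} conditionally on the candidates, with $z=j$. For a universal $C_2\ge12$, this gives
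\[
\PP\big(H^2(\hat p,p)>C_2\,jr\big)\le(7/8)^j+e^{-j}.
\]
For $j>N/2$ the same bound is trivial, since $jr\ge1/6$. It therefore holds for all integers $j\ge1$, and both assertions follow.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

\begin{proof}
We use the Gaussian Poincar\'e and concentration inequalities \citep[Chapters~3 and~5]{blm}: an $L$-Lipschitz function $U$ of a standard Gaussian vector has $\var U\le L^2$ and $\E e^{U-\E U}\le e^{L^2/2}$. Norms and inner products of functions are in $L^2(p)$.

\emph{Step 1: the prior.} Let $F:\Omega\to\R^\ell$ be feasible for $r_n(p,\eps)$, and let $v=\int|F|^2p$. For $\theta\sim\gamma=N(0,\mathrm{Id}_\ell)$, set
\[
c_\theta=\int\sin(\theta^\top F)\,p,\qquad g_\theta=\sin(\theta^\top F)-c_\theta,\qquad q_\theta=p\,(1+g_\theta/4).
\]
Then $q_\theta\in\D$ and $\frac12\le q_\theta/p\le\frac32$. Moreover $I(q_\theta\|p)\le\frac18\int|\nabla(\theta^\top F)|^2p$, which has mean at most $\eps^2/8$. So the set $S=\{\theta:q_\theta\in\mathcal{N}(p,\eps)\}$ has $\gamma(S)\ge7/8$. Let $\E_S$ denote expectation when $\theta\sim\gamma(\cdot\mid S)$ and $X\sim q_\theta^{\otimes n}$.

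\emph{Step 2: the size of the perturbation.} Since $\Sigma_p(F)\preceq\mathrm{Id}/n$, the maps $\theta\mapsto c_\theta$ and $\theta\mapsto g_\theta\in L^2(p)$ are $n^{-1/2}$-Lipschitz. Both are odd, so both have mean zero under $\gamma$. Since $|F|\le1$,
\[
\E_\gamma\sin^2(\theta^\top F)=\tfrac12\big(1-e^{-2|F|^2}\big)\ge0.4\,|F|^2 .
\]
Hence $Y=\|g_\theta\|$ satisfies $\E_\gamma Y^2\ge0.4v-1/n$ and $\var_\gamma Y\le1/n$. From $Y^2\ge\frac12(\E_\gamma Y)^2-(Y-\E_\gamma Y)^2$ we get
\[
\E_SY^2\ge\frac12\Big(0.4v-\frac2n\Big)-\frac8{7n}=\frac v5-\frac{15}{7n}.
\]

\emph{Step 3: the perturbation cannot be estimated.} Given an estimator $\tilde p$, let $\tilde u$ be $\tilde p/p$ clipped to $[\frac12,\frac32]$, and let $\tilde g=4(\tilde u-1)$. Then
\begin{equation}\label{eq:clip}
H^2(\tilde p,q_\theta)\ge\tfrac16\|\tilde u-q_\theta/p\|^2=\tfrac1{96}\|\tilde g-g_\theta\|^2 .
\end{equation}
Under the reference law $\gamma\otimes p^{\otimes n}$, the function $\tilde g$ is independent of $\theta$. Gaussian concentration then shows that $\exp(n\langle g_\theta,\tilde g\rangle-n\|\tilde g\|^2/2)$ has mean at most one under this law. The law underlying $\E_S$ has relative entropy at most $\log\frac87+\frac n{16}\E_SY^2$ with respect to the reference law, because $\mathrm{KL}(q_\theta\|p)\le Y^2/16$. The Donsker--Varadhan inequality gives
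\[
\frac n2\,\E_S\big[Y^2-\|g_\theta-\tilde g\|^2\big]\le\log\frac87+\frac n{16}\,\E_SY^2 .
\]
Therefore
\[
\E_S\|g_\theta-\tilde g\|^2\ge\frac78\,\E_SY^2-\frac2n\log\frac87\ge\frac v6-\frac3n .
\]
Combining this with \eqref{eq:clip} and taking the supremum over $F$ proves the lower bound.

\emph{Step 4: the matching upper bound.} Let $\eps_s(p)\le\eps$ and $q\in\mathcal{N}(p,\eps)$. The triangle inequality in $L^2(q)$ gives $\eps_s(q)\le(1+\sqrt{3/2})\,\eps\le3\eps$. If $F$ is feasible for $r_n(q,\eps)$, then $F/\sqrt2$ is feasible for $r_n(p,\eps)$, so $r_n(q,\eps)\le3r_n(p,\eps)$. By \eqref{eq:scale}, $r_n(q,\eps_s(q))\le27\,r_n(p,\eps)$, and Theorem~\ref{thm:upper} applies.
\end{proof}

\section{Additional Discussion}

\paragraph{Relation to Langevin dynamics.}
\citet{sdkde} suggest replacing their single score step by several Langevin steps. Langevin dynamics started at the data has been analyzed by \citet{kv}, \citet{klv} and \citet{huang}. The idea that the samples should account for the slow eigenfunctions, at a cost of about $k/n$, is due to \citet{klv}, who also note that this cost is necessary. Their score term in squared total variation is $\eps^2$ times the running time of the diffusion. For smooth components with controlled means, that time is of order $d\,C_P$ up to logarithms, and it is logarithmic in $d$ under a log-Sobolev inequality. Since total variation is at most $H$, Corollary~\ref{cor:spectral} shows that neither these factors nor the regularity assumptions are statistically necessary. Their procedure, unlike ours, is an efficient sampler.

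\paragraph{Score matching and isoperimetry.}
\citet{khr} convert score matching error into relative entropy using the log-Sobolev constant of the fitted distribution, and they show that score matching is inefficient in the presence of sparse cuts. With fresh samples in hand, Theorem~\ref{thm:upper} needs no fitted distribution at all. Only the geometry of the true density matters, and each slow mode costs at most $\mathcal{O}(1/n)$.

\paragraph{Origins of the tools.}
The functional \eqref{eq:r} is an analogue for densities of the hardest hyperrectangle of \citet{dlm}, and truncated traces such as $T$ are familiar from kernel learning \citep{mendelson}. The exchangeability of the truth and a posterior draw is the Nishimori identity \citep{nishimori}. Step~4 of Lemma~\ref{lem:key} is an offset Rademacher bound \citep{lrs} combined with the contraction argument of \citet{lt}. The test statistic in Lemma~\ref{lem:select} is that of \citet{suresh}. To our knowledge, comparing two posterior draws through the conditional law of a sample point is new, as is the selection of a scale in Proposition~\ref{prop:scale}.

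\section{Conclusion}

With $n$ samples and a score of $L^2(p)$ error $\eps$, the local minimax risk of density estimation in squared Hellinger distance is $r_n(p,\eps)$, up to universal constants and an additive term of order $1/n$. One estimator attains this risk at all densities and all accuracy levels simultaneously, in any dimension.

\paragraph{Limitations.}
The base rules in Algorithm~\ref{alg} come from a minimax theorem and may use the score model everywhere. We give no bound on running time or on the number of score evaluations, and the universal constant is large. The lower bound is uninformative when $r_n\le18/n$, where the upper bound is already parametric. The score error is treated as a fixed, worst-case function. Independent noise in each score evaluation, as in some experiments of \citet{sdkde}, is a different model that we do not analyze.

\appendix

\section{Bounds on the rate functional}\label{app:cor}

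\begin{proof}[Proof of Corollary~\ref{cor:spectral}]
Let $F$ be feasible for $r_n(p,\eps)$. By Theorem~\ref{thm:upper}, it suffices to bound $\int|F|^2p$.

In the span of the coordinates of $F$, choose an $L^2(p)$-orthonormal basis $u_0,u_1,\dots$ that diagonalizes $\En_p$, with values $\kappa_0\le\kappa_1\le\cdots$. Then $\kappa_j\ge\lambda_j(p)$. Write $F=\sum_jc_ju_j$ with $c_j\in\R^\ell$. Feasibility gives $\sum_jc_jc_j^\top\preceq\mathrm{Id}/n$ and $\sum_j\kappa_j|c_j|^2\le\eps^2$. Thus $|c_j|^2\le1/n$ for each $j$, and
\[
\int|F|^2p=\sum_{j<k}|c_j|^2+\sum_{j\ge k}|c_j|^2\le\frac kn+\frac{\eps^2}{\lambda_k(p)} .
\]

Next, suppose that $\alpha\nu\le p$, where $\nu$ has Poincar\'e constant at most $C_P$. The vector $c=\int F\nu$ satisfies $|c|\le1$ and $\alpha cc^\top\preceq\Sigma_p(F)\preceq\mathrm{Id}/n$. Applying the Poincar\'e inequality to each coordinate gives
\begin{equation}\label{eq:component}
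\alpha\int|F|^2\nu\le\min\{\alpha,1/n\}+C_P\,\alpha\int|\nabla F|^2\nu .
\end{equation}
Summing over the components proves the second claim.
\end{proof}

\paragraph{Small score errors.}
We check the fact used for \eqref{eq:dyadic}. Choose a bounded, open, convex set $U$ with closure in $\Omega$ and $\int_{\Omega\setminus U}p\le1/(2n)$. On $U$ the density $p$ lies between two positive constants, so its normalized restriction has a finite Poincar\'e constant $C_P$. Inequality \eqref{eq:component}, whose proof does not use Theorem~\ref{thm:upper}, gives $r_n(p,e)\le3/(2n)+C_Pe^2$. This is at most $2/n$ for small $e$.

\begin{proof}[Proof of Corollary~\ref{cor:holder}]
The first term in the minimum is the classical rate, attained by ignoring $s$. For the second, cut $\Omega$ into $m^d$ cubes of side $1/m$. The normalized restriction of $p\in\mathcal{H}$ to each cube has Poincar\'e constant at most $3/(\pi m)^2\le m^{-2}$. By Corollary~\ref{cor:spectral} and \eqref{eq:mise}, the MISE is at most $6C(m^d/n+\eps^2/m^2)$. Take $m=\lceil(n\eps^2)^{1/(d+2)}\rceil$.

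For the lower bound, take $s=0$ and
\[
m=\Big\lfloor\min\big\{n^{1/(2\beta+d)},\ (n\eps^2)^{1/(d+2)}\big\}\Big\rfloor\ge1,\qquad a=c\,(m^d/n)^{1/2}.
\]
Fix a nonzero smooth function $\varphi$ with compact support in $(0,1)^d$ and $\int\varphi=0$. For signs $\sigma_j$ indexed by $j\in\{0,\dots,m-1\}^d$, let
\[
p_\sigma(x)=1+a\sum_j\sigma_j\,\varphi(mx-j).
\]
We have $am^\beta\le c$ and $am\le c\,\eps$. So for a small constant $c$, every $p_\sigma$ lies in $\mathcal{H}$ and has $\eps_s(p_\sigma)\le\eps$. Two densities that differ in one sign have squared $L^2$ distance of order $a^2m^{-d}$, and their $n$-fold products have relative entropy $\mathcal{O}(na^2m^{-d})=\mathcal{O}(c^2)$. Assouad's lemma \citep[Chapter~2]{tsybakov} bounds the minimax MISE below by a constant times $a^2$, which has the stated order.
\end{proof}

\section{Two standard tools}\label{app:tools}

\begin{proof}[Proof of Lemma~\ref{lem:minimax}]
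In the weak topology, $\mathcal{B}$ is compact and metrizable, and $\psi\mapsto\Lambda(\|\psi-\sqrt p\|_2^2)$ is lower semicontinuous. Randomized estimators are Markov kernels from $\Omega^n$ to $\mathcal{B}$. Modulo Lebesgue null sets, they form a convex, weak-$*$ compact subset of the dual of $L^1(\Omega^n;C(\mathcal{B}))$. On this set the risk $R_p$ is affine. It is also lower semicontinuous, because the loss is an increasing limit of continuous functions.

Suppose that the closed sets $\{R_p\le\rho+\eta\}$, for $p\in\mathcal{P}$ and $\eta>0$, have empty intersection. Then finitely many of them do. So for some $p_1,\dots,p_M$ and $\eta>0$, the convex set of risk vectors $(R_{p_1},\dots,R_{p_M})$ misses $(-\infty,\rho+\eta]^M$. A separating hyperplane gives a prior on $p_1,\dots,p_M$ under which every estimator has Bayes risk at least $\rho+\eta$. This contradicts the hypothesis.
\end{proof}

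\begin{proof}[Proof of Lemma~\ref{lem:select}]
Define
\[
\tau_{ij}=\frac{q_j-q_i}{q_j+q_i},\qquad S_{ij}=\frac1{16}\sum_{l=1}^N\tau_{ij}(X_l)+\Delta_i-\Delta_j,\qquad R_i=\max\{H(q_i,q_j):S_{ij}\ge0\},
\]
and let $\hat\imath$ minimize $R_i$. Since $S_{ij}=-S_{ji}$, we have $H(q_i,q_{\hat\imath})\le\max\{R_i,R_{\hat\imath}\}=R_i$ for every $i$.

Fix $i$ and let $h=H(q_i,p)$. For each $j$, let $D=\int\tau_{ij}^2(q_i+q_j)\ge H^2(q_i,q_j)$, and note that $\int\tau_{ij}q_i=-D/2$. From $p-q_i=(\sqrt p-\sqrt{q_i})^2+2\sqrt{q_i}(\sqrt p-\sqrt{q_i})$ and $|\tau_{ij}|\le1$, we get
\[
\int\tau_{ij}\,p\le-\frac D2+h^2+2h\sqrt D\le-\frac D4+5h^2,\qquad \int\tau_{ij}^2\,p\le2D+2h^2 .
\]
Using $e^u\le1+u+u^2$ for $|u|\le1$, we obtain
\[
\PP(S_{ij}\ge0)\le\E e^{S_{ij}}\le\exp\Big(\Delta_i-\Delta_j-\frac{N H^2(q_i,q_j)}{128}+\frac{Nh^2}3\Big).
\]
A union bound over $j$ gives $R_i^2\le128\,\big(h^2/3+(\Delta_i+z)/N\big)$ with probability at least $1-e^{-z}$. Finally, $H^2(q_{\hat\imath},p)\le2h^2+2R_i^2$.
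\end{proof}

\end{document}
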